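# Robust *k*-Partite Consensus without Homogeneity: A Necessary and Sufficient Condition on Undirected Clustered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a connected undirected graph that split into $k$ clusters, with cooperation inside clusters and antagonism between them. The goal is a nontrivial agreement within each cluster, obtained by tuning only the weight that each agent gives to its own opinion. De Pasquale and Valcher achieved this under a homogeneity assumption on the weights and a close friendship assumption on the graph. We replace both with a single, strictly weaker ranking condition that does not involve the weights. Under it, an explicit local rule drives the clusters exponentially fast to generically distinct nonzero values, even if the moduli of the weights vary in time between arbitrary known positive bounds. The condition is also necessary for this robustness: when it fails and the bounds are far enough apart, some weight signal defeats every bounded choice of self-weights. For three clusters it is necessary already for solvability under all constant weights. We also give an explicit threshold condition for constant weights and internally connected clusters, and we prove that solvability is NP-hard to decide when $k$ is part of the input.

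## I. Introduction

Groups that cooperate internally and compete with one another are common in social, economic and biological networks. Altafini [1] showed that two such groups, under a signed version of DeGroot's law, settle on two opposite opinions. Networks with more factions, whose study goes back to Davis [2], behave differently: unless they are structurally balanced, the same law drives every opinion to zero.

Results on group consensus usually impose exact identities on the weights. In [3], [4], for instance, the total weight that an agent receives from another cluster must vanish, or must be the same for all members of its cluster.

In [5], De Pasquale and Valcher keep the interaction weights fixed and design only the agents' self-weights, or *stubbornness*. Their main result [5, Theorem 4] guarantees $k$-partite consensus under two hypotheses. *Homogeneity* requires constant row sums in every block of the adjacency matrix, and in general does not survive small perturbations. *Close friendship* constrains all pairs of agents in $k-2$ of the clusters. Their conclusions ask whether homogeneity can be removed and consensus obtained robustly, for example from thresholds on the intra-cluster and inter-cluster weights. In [6], the same authors give further sufficient conditions for three clusters.

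Other works consider related models. Shao and Pan [7] stabilize signed networks through self-loops and describe the resulting steady states. Wu et al. [8] characterize multi-partite consensus for complex weights. Thota et al. [9] study networks with a prescribed bipartition and an additional adaptive state. To our knowledge, no characterization is available for the problem of [5] without homogeneity.

The purpose of this paper is to give one for the robust version of that problem. Assign to each cluster a sign and a real rank. Call an edge *frustrated* if it joins two different clusters of equal sign, and let its *strength* be the sum of the ranks at its ends. The *ranking condition* asks for an assignment in which every frustrated edge is the unique weakest edge of some cycle. For connected undirected clustered graphs we prove the following.

- The ranking condition is necessary and sufficient for $k$-partite consensus to be achievable, with bounded self-weights, under all weight variations between arbitrary positive bounds (Theorem 1).
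- The hypotheses of [5, Theorem 4] imply the ranking condition. Under homogeneity, close friendship can be replaced by the connectedness of the union of just two clusters (Corollary 1).
- For $k=3$, the ranking condition holds exactly when the problem is solvable for all constant weights (Theorem 2). We do not claim this form of necessity for $k\ge4$.
- For constant weights and internally connected clusters, an explicit threshold on antagonism relative to cooperation is sufficient, with or without a ranking (Theorem 3).
- The ranking condition can be tested in linear time for fixed $k$. For unrestricted $k$ it is NP-complete, and solvability for given weights is NP-hard (Theorem 4).

Several of our tools are known. The change of variables combines the gauge transformation of [1] with the rescaling used in scaled consensus [10]. It produces a Laplacian with negative weights, whose definiteness has been related to cuts and effective resistances in [11], [12]; time-varying signed Laplacians are studied in [13]. Comparing quadratic forms along paths is a standard technique [14]. Our contribution is to use the final opinions as design variables that reweight this Laplacian, and to determine exactly when this can succeed robustly.

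Section II states the problem and Section III collects preliminary results. Section IV contains the main theorem. Sections V, VI and VII treat constant weights, complexity and nonlinear models, respectively. Section VIII concludes.

**Notation.** We write $[1,k]=\{1,\dots,k\}$. The vector $\mathbf 1$ has all entries equal to one, $\mathbf 1_U$ is the indicator vector of a set $U$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For symmetric $M$, the notation $M\succeq0$ means positive semidefinite. The edge between $u$ and $v$ is $uv$, and sums over edges count each edge once. A set of vertices is *connected* if it induces a connected subgraph. A *signal* is a bounded measurable function on $[0,\infty)$. Inequalities between quadratic forms are pointwise.

## II. *k*-partite consensus: Problem statement

**Assumption 1.** [Connectedness and clustering] The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $N$ vertices and $m$ edges. Its vertices are partitioned into $k\ge3$ nonempty clusters $\mathcal V_1,\dots,\mathcal V_k$.

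This assumption is in force throughout. Let $\mathcal E_{ij}$ be the set of edges between $\mathcal V_i$ and $\mathcal V_j$. Adjacent agents are *friends* if they belong to the same cluster and *enemies* otherwise. A symmetric matrix $A=[a_{uv}]$ is *admissible* if $a_{uv}>0$ for friends, $a_{uv}<0$ for enemies, and all other entries vanish.

For $\kappa>1$, let $\mathbb A_\kappa$ be the set of admissible matrices whose nonzero entries have modulus between $1$ and $\kappa$. Such a matrix is *extreme* if each of these moduli equals $1$ or $\kappa$. Any other positive bounds reduce to these by rescaling time.

The agents obey
$$\dot x(t)=-\big(D(t)-A(t)\big)x(t),\tag{1}$$
where $A(\cdot)$ is a given signal of admissible matrices and the signal $D=\operatorname{diag}\{d_1,\dots,d_N\}$ is to be designed.

Let $\mathcal S\subseteq\mathbb R^N$ be the space of vectors that are constant on each cluster. System (1) reaches *$k$-partite consensus* if every solution converges to a vector of $\mathcal S$ and some limit is nonzero. By linearity, the limit is then nonzero for almost every initial condition, as required in [5]. For constant $M=D-A$, the spectral theorem shows that this is equivalent to
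$$M\succeq0,\qquad \{0\}\ne\ker M\subseteq\mathcal S\tag{2}$$
(see [5, Lemma 1]).

For comparison, we recall the two further hypotheses of [5]. Our theorems use neither.

**Assumption 2.** [Homogeneity] There are constants $c_{ij}$ such that $\sum_{u\in\mathcal V_j}a_{vu}=c_{ij}$ for all $i,j\in[1,k]$ and all $v\in\mathcal V_i$.

**Assumption 3.** [Close friendship] There are a cluster $\mathcal V_g$ and $k-2$ other clusters with the following property. Two distinct agents in any one of these $k-2$ clusters are friends, or have enemies in the same connected component of $\mathcal V_g$.

Theorem 4 of [5] states that, for constant $A$ and under Assumptions 1–3, some $D$ whose diagonal is constant on each cluster satisfies (2).

## III. *k*-partite consensus: Preliminary results

A *profile* is a vector $z\in\mathcal S$ with no zero entry. We denote its value on $\mathcal V_i$ by $\alpha_i$ and set $Z=\operatorname{diag}\{z_1,\dots,z_N\}$. The only self-weights that make $z$ an equilibrium are
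$$d_v=\sum_u a_{vu}\frac{z_u}{z_v},\qquad v\in\mathcal V.\tag{3}$$
Given the profile, agent $v$ can evaluate (3) from its own weights and the clusters of its neighbours.

Let $M_z(A)$ be the resulting matrix $D-A$. Expanding the squares gives, for all $y\in\mathbb R^N$,
$$(Zy)^\top M_z(A)(Zy)=\sum_{uv\in\mathcal E}a_{uv}z_uz_v\,(y_u-y_v)^2.\tag{4}$$
The coefficient of $uv$ is negative exactly when $u$ and $v$ are enemies and $z_uz_v>0$. We call such edges *frustrated*, and define
$$Q_z^-(y)=\sum_{uv\ \text{frustrated}}|z_uz_v|(y_u-y_v)^2,\qquad Q_z^+(y)=\sum_{uv\ \text{unfrustrated}}|z_uz_v|(y_u-y_v)^2 .$$
For every $A\in\mathbb A_\kappa$,
$$(Zy)^\top M_z(A)(Zy)\ge Q_z^+(y)-\kappa Q_z^-(y).\tag{5}$$
Equality holds for the extreme matrix $A_z$ that has modulus $\kappa$ on the frustrated edges and $1$ on the others. We define the *margin* of the clustered graph as
$$\kappa^*=\sup\{\gamma\ge0:\ Q_z^+\ge\gamma Q_z^-\text{ for some profile }z\},$$
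which may be infinite.

**Lemma 1.** *Let $z$ be a profile such that*
$$Q_z^+(y)>\kappa Q_z^-(y)\quad\text{for every nonconstant }y.\tag{6}$$
*Then there is $\lambda>0$ such that, for every signal $A(\cdot)$ with values in $\mathbb A_\kappa$, the solutions of (1), (3) satisfy*
$$\|x(t)-x^*\|\le e^{-\lambda t}\|x(0)-x^*\|,\qquad x^*=\frac{z^\top x(0)}{z^\top z}\,z.\tag{7}$$

*Proof.* If $e\ne0$ is orthogonal to $z$, then $Z^{-1}e$ is nonconstant. By (5), (6) and compactness, there is $\lambda>0$ such that
$$e^\top M_z(A)e\ge\lambda\|e\|^2\qquad\text{for all }e\perp z,\ A\in\mathbb A_\kappa.\tag{8}$$
Each $M_z(A)$ is symmetric and annihilates $z$. Hence $e=x-x^*$ stays orthogonal to $z$ and satisfies $\dot e=-M_z(A(t))e$. Thus $\frac{d}{dt}\|e\|^2\le-2\lambda\|e\|^2$. ∎

The next lemma is a converse. It allows the self-weights to be chosen centrally, with knowledge of the entire future of the weights.

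**Lemma 2.** *Let $\kappa>1$ and $\kappa>\kappa^*$. There is a piecewise constant signal $A(\cdot)$ with values in $\mathbb A_\kappa$ for which no diagonal signal $D(\cdot)$ yields $k$-partite consensus.*

*Proof.* Set $t_n=n!$ for $n\ge1$. Let $A(\cdot)$ run cyclically through the $2^m$ extreme matrices, one on each interval $[t_n,t_{n+1})$. Its value on $[0,1)$ is immaterial. Suppose that some $D(\cdot)$ yields $k$-partite consensus, and let $p(\cdot)$ be a solution with limit $z\in\mathcal S\setminus\{0\}$.

We first show that $z$ is a profile. Let $z_v=0$ and fix an extreme matrix $A$. Integrate $\dot p_v=-d_vp_v+[Ap]_v$ over $[t_n,t_n+1]$, and let $n\to\infty$ along the indices at which $A$ is active. Since $d_v$ is bounded and $p_v\to0$, we obtain $[Az]_v=0$. By Lemma A1 in the Appendix, $z$ has no zero entry.

Next we eliminate $D$. Choose $T$ such that no entry of $p(t)$ vanishes for $t\ge T$. For any solution $x$, put $\xi_v=z_vx_v/p_v$. The terms containing $d_v$ cancel, leaving
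$$\dot\xi_v=\sum_u a_{vu}(t)\frac{p_u}{p_v}\Big(\frac{z_v}{z_u}\xi_u-\xi_v\Big).$$
Since $p\to z$, this system has the form
$$\dot\xi=\big(-M_z(A(t))+\Delta(t)\big)\xi,\qquad \Delta(t)\to0.$$
Let $\Phi$ be its transition matrix, and let $c$ bound the norm of its coefficient matrix on $[T,\infty)$. All solutions are bounded, so $\|\Phi(t,T)\|\le C$ for some $C$ and all $t\ge T$. Gronwall's inequality gives $\|\Phi(T,t)\|\le e^{ct}$. Hence, for large $n$,
$$\|\Phi(t_{n+1},t_n)\|\le Ce^{ct_n}.\tag{9}$$

Since $\kappa>\kappa^*$, the equality case of (5) shows that the largest eigenvalue $\mu$ of $-M_z(A_z)$ is positive. Choose $\nu\in(0,\mu)$ such that $K=-M_z(A_z)-\nu I$ is nonsingular. On every sufficiently late interval where $A(t)=A_z$, we have $\|\Delta(t)\xi\|\le\|K\xi\|$ for all $\xi$. There the Chetaev function $W=\xi^\top K\xi$ satisfies
$$\dot W=2\nu W+2\|K\xi\|^2+2(K\xi)^\top\Delta\xi\ge2\nu W.$$
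Start at time $t_n$ from a unit eigenvector for $\mu$, so that $W=\mu-\nu>0$. Since always $W\le(\mu-\nu)\|\xi\|^2$, we obtain
$$\|\Phi(t_{n+1},t_n)\|\ge e^{\nu(t_{n+1}-t_n)}=e^{\nu nt_n}$$
for infinitely many $n$. This contradicts (9). ∎

We now introduce the hypothesis that replaces Assumptions 2 and 3. A *ranking* assigns a sign $s_i\in\{-1,1\}$ and a rank $r_i\in\mathbb R$ to each cluster. An edge of $\mathcal E_{ij}$, possibly with $i=j$, has *strength* $r_i+r_j$. It is *frustrated* if $i\ne j$ and $s_i=s_j$, in agreement with the definition for a profile with these signs.

**Assumption 4.** [Ranking] There is a ranking in which every frustrated edge lies on a cycle whose other edges are all strictly stronger. We call such a ranking *valid*.

**Example 1.** Take the clusters $\{1,2\}$, $\{3,4\}$, $\{5\}$ and the edges $12,34,13,25,45$. Agent 1 has an enemy in the second cluster and agent 2 has none, so Assumption 2 fails for every choice of weights. With $s=(1,-1,-1)$ and $r=(2,1,0)$, the only frustrated edge is $45$, of strength $1$. The other four edges complete a cycle and have strength at least $2$. Hence Assumption 4 holds.

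**Lemma 3.** *Under Assumption 4 there is a valid ranking with pairwise distinct integer ranks. In any valid ranking, the ends of each frustrated edge are joined by a path of strictly stronger unfrustrated edges.*

*Proof.* Fix the signs and one suitable cycle for each frustrated edge. The requirements on $r$ are then finitely many strict homogeneous linear inequalities. They define a nonempty open cone, which contains a rational point with distinct coordinates, and hence an integer one.

For the second claim, treat the frustrated edges in order of decreasing strength. Any other frustrated edge on the cycle of the current edge is stronger, so it can be replaced by a path already constructed. The resulting walk contains the required path. ∎

## IV. *k*-partite consensus: Problem solution without the homogeneity constraint

For $\kappa>1$, consider three forms of robust solvability.

**(P1)** There are a profile $z$ with pairwise distinct values $\alpha_1,\dots,\alpha_k$ and a rate $\lambda>0$ such that rule (3) gives (7) for every signal with values in $\mathbb A_\kappa$.

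**(P2)** For every piecewise constant signal with values in $\mathbb A_\kappa$, some diagonal signal $D(\cdot)$ yields $k$-partite consensus.

**(P3)** There is a nonzero $z\in\mathcal S$ such that, for every constant $A\in\mathbb A_\kappa$, some constant diagonal $D$ yields $k$-partite consensus and makes $z$ an equilibrium.

Clearly (P1) implies (P2) and (P3). Under (P1), the $k$ final opinions are nonzero and pairwise distinct whenever $z^\top x(0)\ne0$.

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1.*

*i) If Assumption 4 holds, then (P1)–(P3) hold for every $\kappa>1$. Given a valid ranking with distinct integer ranks, one may take*
$$\alpha_i=s_i\theta^{r_i},\qquad\theta\ge\kappa mN.\tag{10}$$

*ii) If Assumption 4 fails, then (P1)–(P3) all fail for every $\kappa>m-1$.*

*iii) In either case, for $\kappa>1$, the three properties hold if $\kappa<\kappa^*$ and fail if $\kappa>\kappa^*$.*

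*In particular, each property holds for all $\kappa>1$ if and only if Assumption 4 holds.*

*Proof.* We start with iii). If $\kappa<\kappa^*$, there are a profile $z$ and a number $\gamma>\kappa$ with $Q_z^+\ge\gamma Q_z^-$. Then
$$Q_z^+-\kappa Q_z^-\ge\frac{\gamma-\kappa}{\gamma+1}\,(Q_z^++Q_z^-).\tag{11}$$
Since $\mathcal G$ is connected, the right side is positive on nonconstant vectors, so (6) holds. It suffices to test (6) on the compact set of unit vectors orthogonal to $\mathbf 1$. Hence (6) survives small changes of the $\alpha_i$, and we may make them distinct. Lemma 1 gives (P1).

If $\kappa>\kappa^*$, Lemma 2 shows that (P2) fails, and therefore so does (P1). Suppose that (P3) holds with a vector $z$. If $z_v=0$, then $[Az]_v=d_vz_v=0$ for every $A\in\mathbb A_\kappa$. By Lemma A1, $z$ is a profile, so $D$ must be given by (3). Condition (2) for $A=A_z$ now gives $Q_z^+\ge\kappa Q_z^-$, contradicting $\kappa>\kappa^*$.

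To prove i), define $z$ by (10) and let $uv$ be frustrated. By Lemma 3, $u$ and $v$ are joined by a path $\Gamma$ of at most $N-1$ stronger unfrustrated edges. Strengths are integers, so $|z_wz_{w'}|\ge\theta|z_uz_v|$ for each $ww'\in\Gamma$. The Cauchy–Schwarz inequality gives
$$|z_uz_v|(y_u-y_v)^2\le(N-1)|z_uz_v|\sum_{ww'\in\Gamma}(y_w-y_{w'})^2\le\frac{N-1}{\theta}Q_z^+(y).\tag{12}$$
Summing over the frustrated edges yields $Q_z^+\ge\gamma Q_z^-$ with $\gamma=\theta/(m(N-1))>\kappa$. The values (10) are distinct, so (11) and Lemma 1 give (P1).

To prove ii), suppose that $Q_z^+\ge\gamma Q_z^-$ for some profile $z$ and some $\gamma>m-1$. We show that $s_i=\operatorname{sign}\alpha_i$, $r_i=\log|\alpha_i|$ is a valid ranking.

Let $uv$ be frustrated. Let $U$ consist of $u$ and all agents reachable from $u$ along edges strictly stronger than $uv$. Every edge $ww'$ leaving $U$ has $|z_wz_{w'}|\le|z_uz_v|$. If $v\notin U$, then
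$$Q_z^+(\mathbf 1_U)\le(m-1)|z_uz_v|<\gamma|z_uz_v|\le\gamma Q_z^-(\mathbf 1_U),$$
a contradiction. Hence $v\in U$, which provides the required cycle. Thus failure of Assumption 4 forces $\kappa^*\le m-1$, and iii) applies. ∎

Every admissible matrix is a positive multiple of a matrix in some $\mathbb A_\kappa$, and (3) is linear in $A$. Part i) therefore covers all constant weights. We now show that it contains the main theorem of [5].

**Corollary 1.** *i) Suppose that the clusters can be numbered so that, for every $j\ge2$:*

- *the set $\mathcal V_1\cup\dots\cup\mathcal V_j$ is connected;*
- *every agent of $\mathcal V_j$ with an enemy in an earlier cluster has one in $\mathcal V_{\pi(j)}$, the first cluster adjacent to $\mathcal V_j$.*

*Then Assumption 4 holds.*

*ii) Let $A$ satisfy Assumption 2, and suppose that the union of some two clusters is connected. Then Assumption 4 holds. Moreover, $k$-partite consensus, with generically distinct nonzero opinions, is obtained with one self-weight per cluster, namely $\delta_i=\sum_jc_{ij}\alpha_j/\alpha_i$.*

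*iii) Assumptions 2 and 3 imply the hypotheses of ii).*

*Proof.* i) Connectedness gives $\pi(j)<j$. Set $r_j=-2^j$, $s_1=1$ and $s_j=-s_{\pi(j)}$. Let $uv$ be frustrated, with $u\in\mathcal V_i$, $v\in\mathcal V_j$ and $i<j$. Then $\pi(j)<i$, so $j\ge3$. Agent $v$ has an enemy $w\in\mathcal V_{\pi(j)}$, and $vw$ is stronger than $uv$. Join $w$ to $u$ by a path in $\mathcal V_1\cup\dots\cup\mathcal V_{j-1}$. Its edges have strength at least $-2^j>-2^i-2^j$, so it completes the required cycle.

ii) By homogeneity, if two clusters are adjacent, every agent of either has an enemy in the other. List the two given clusters first, and list the others so that each is adjacent to an earlier one. Both conditions of i) hold. Apply Theorem 1, and note that (3) equals $\delta_i$ on $\mathcal V_i$.

iii) Let $\mathcal V_h$ be one of the $k-2\ge1$ clusters constrained by Assumption 3. If it is connected, then by homogeneity so is its union with any adjacent cluster. Otherwise two of its agents are not friends, so it is adjacent to $\mathcal V_g$. By Assumption 3, all of $\mathcal V_h$ lies in one component of $\mathcal V_h\cup\mathcal V_g$. By homogeneity, every agent of $\mathcal V_g$ has an enemy in $\mathcal V_h$. Hence this union is connected. ∎

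**Example 2.** The improvement is strict even under homogeneity. Arrange $k\ge5$ clusters in a ring. Let each induce a 4-cycle, join consecutive clusters by perfect matchings, and use weights $\pm1$. Corollary 1 ii) applies. Assumption 3 fails, since no cluster is a clique and none is adjacent to $k-2$ others.

**Example 3.** In Example 1, take $z=(9,9,-3,-3,-1)^\top$. The weighted Cauchy–Schwarz inequality along the four unfrustrated edges gives
$$Q_z^-\le3\left(\tfrac19+\tfrac1{27}+\tfrac1{81}+\tfrac19\right)Q_z^+=\tfrac{22}{27}Q_z^+ .$$
This profile therefore works for all $\kappa<27/22$. For weights $\pm1$, rule (3) gives $D=\operatorname{diag}\{4/3,\,10/9,\,4,\,2/3,\,6\}$.

**Remark 1.** The profile is selected once, from the graph and $\kappa$, and its values may differ widely in size. Some spread is unavoidable. If $z$ has a frustrated edge $uv$ and $Q_z^+\ge\kappa Q_z^-$, then testing with $y=\mathbf 1_{\{u\}}$ gives $\max_i\alpha_i^2/\min_i\alpha_i^2\ge\kappa/(m-1)$.

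## V. *k*-partite consensus for multi-agent systems with constant weights

When the weights are constant and known, the final opinions may be adapted to them, and some may be zero. For three clusters, this freedom does not enlarge the class of graphs on which the problem is always solvable.

**Theorem 2.** *For $k=3$, the following are equivalent.*

*a) For every admissible $A$, some constant diagonal $D$ yields tripartite consensus.*

*b) Assumption 4 holds.*

*c) The clusters can be numbered so that the ends of every edge of $\mathcal E_{23}$ are joined by a path avoiding $\mathcal E_{23}\cup\mathcal E_{33}$.*

*Proof.* Under c), the ranking $s=(1,-1,-1)$, $r=(2,1,0)$ is valid. Theorem 1 shows that b) implies a).

Assume a). Give every cooperative edge the weight $1/m$. Give the antagonistic edges weights between $-2$ and $-1$ that are algebraically independent over $\mathbb Q$. Let $M=D-A$ satisfy (2), and take a nonzero $z\in\ker M$, with cluster values $\alpha_1,\alpha_2,\alpha_3$.

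Suppose first that no value is zero, so that $M=M_z(A)$. Number the clusters so that $\alpha_2\alpha_3>0$ and $|\alpha_2|\ge|\alpha_3|$. If c) fails for this numbering, some edge of $\mathcal E_{23}$ leaves a component $U$ of the graph obtained by deleting $\mathcal E_{23}\cup\mathcal E_{33}$. At $y=\mathbf 1_U$, the form (4) is at most
$$-\alpha_2\alpha_3+\frac{m-1}{m}\alpha_3^2<0,$$
contradicting $M\succeq0$.

Suppose now that some value is zero. No nonzero vector $x\in\ker M\subseteq\mathcal S$ is supported on a single cluster, because an outside agent $v$ adjacent to that cluster would have $[Mx]_v\ne0$. We may therefore assume $\alpha_3=0$ and $\alpha_1\alpha_2\ne0$. By Lemma A2, the restriction of $z$ to any component of $\mathcal V_1\cup\mathcal V_2$ lies in $\ker M$. Its support is thus a union of at least two clusters, so $\mathcal V_1\cup\mathcal V_2$ is connected.

For $v\in\mathcal V_3$, put $\sigma_{vj}=\sum_{u\in\mathcal V_j}a_{vu}$. Row $v$ of $Mz=0$ gives $\sigma_{v1}\alpha_1+\sigma_{v2}\alpha_2=0$. Hence, if $v$ has an enemy $u\in\mathcal V_2$, it also has an enemy $w\in\mathcal V_1$. The edge $vw$, followed by a path from $w$ to $u$ inside $\mathcal V_1\cup\mathcal V_2$, is the path required in c). ∎

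**Example 4.** Connected clusters alone do not guarantee solvability. Consider a hexagon whose edges have alternating weights $a>0$ and $-1$, the clusters being the three pairs of friends. Suppose that (2) holds. Each agent has exactly one enemy, so a zero value in a kernel vector spreads to all clusters. A nonzero kernel vector is therefore a profile, and two of its values have a ratio $q>0$. By (3), the edge between these two clusters gives the principal submatrix
$$\begin{bmatrix}a-q&1\\1&a-1/q\end{bmatrix}.$$
Testing with $(1,-1)^\top$ yields $2a\ge2+q+1/q\ge4$. Thus no constant $D$ works when $a<2$.

Sufficiently strong cooperation always removes this obstruction. Suppose that every cluster is connected, and define
$$F_i(y)=\sum_{uv\in\mathcal E_{ii}}a_{uv}(y_u-y_v)^2,\qquad b_{ij}=\sum_{uv\in\mathcal E_{ij}}|a_{uv}|\quad(i\ne j),\qquad b=\max_{i\ne j}b_{ij}.$$
Let $R\ge0$ be the least constant such that $(y_u-y_v)^2\le RF_i(y)$ for all $y$, all $i$ and all $u,v\in\mathcal V_i$. This is the largest effective resistance within a cluster.

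**Theorem 3.** *Let $A$ be constant and admissible, and let every cluster be connected. If*
$$Rb\le(2k^3)^{2-2k},$$
*then there is a profile $z$ with distinct values, depending only on the totals $b_{ij}$, such that $M_z(A)\succeq0$ and $\ker M_z(A)=\mathbb Rz$. Hence rule (3) yields $k$-partite consensus.*

*In particular, this holds if all cooperative weights are at least $a_+$, all antagonistic weights have modulus at most $a_-$, and $a_+/a_-\ge mN(2k^3)^{2k-2}$.*

*Proof.* Rescale $A$ so that $b=1$, which leaves $Rb$ unchanged. Put $\theta=2k^3$.

*Construction of the profile.* We number the clusters one at a time, assigning signs $s_i$ and moduli $\beta_i>0$. Start from any cluster, with $s_1=\beta_1=1$. Each numbered cluster $i$ makes the *offer* $b_{i\ell}\beta_i$ to each unnumbered cluster $\ell$. We maintain the following invariant: the largest offer to an unnumbered cluster is at least $\theta$ times each of its other offers.

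At step $j\ge2$, let $f_j$ be the largest offer to any unnumbered cluster. It is positive because $\mathcal G$ is connected. Give its recipient the number $j$, let $\pi(j)$ be the cluster that made it, and set $s_j=-s_{\pi(j)}$. We choose $\beta_j$ among the $k-1$ numbers
$$f_j\theta^{-1},\ f_j\theta^{-3},\ \dots,\ f_j\theta^{-(2k-3)}.$$
For a remaining cluster $\ell$ whose largest previous offer is $o$, the invariant can fail only if $o/\theta<b_{j\ell}\beta_j<o\theta$. This excludes at most one candidate. At most $k-2$ clusters remain, so some candidate preserves the invariant. The new offers are at most $\beta_j\le f_j$, and therefore $1\ge f_2\ge\dots\ge f_k$.

*Two estimates.* The pairs $\{\pi(j),j\}$ form a tree rooted at $1$. Put $g_{ij}=b_{ij}\beta_i\beta_j$ and $\tau_j=g_{\pi(j)j}=f_j\beta_j$. If $\pi(j)=i\ge2$, then $\tau_j\le f_j^2\le\beta_i^2\le\tau_i$. Thus the tree weights do not increase away from the root.

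Let $i<j$ be a pair outside the tree. The invariant gives $g_{ij}\le\tau_j/\theta$. If $i\ge2$, we also have $g_{ij}\le\beta_if_j/\theta\le\tau_i/\theta$. Hence every edge of the tree path from $i$ to $j$ has weight at least $\theta g_{ij}$.

For $\eta\in\mathbb R^k$, let $P(\eta)$ and $P'(\eta)$ be the sums of $g_{ij}(\eta_i-\eta_j)^2$ over the tree pairs and over the other pairs, respectively. Arguing as in (12), we obtain $P'\le\binom{k-1}{2}(k-1)\theta^{-1}P$. Therefore
$$P'\le\varepsilon P\quad\text{for some }\varepsilon<1/4.\tag{13}$$

Next, $b_{ij}\beta_j\le\theta^{2k-3}\beta_i$ for all $i\ne j$. For $i=1$, the left side is at most $1$. For $i\ge2$, it is at most $f_i\le\theta^{2k-3}\beta_i$: it is an offer to $i$ if $j<i$, and it is at most $f_j\le f_i$ if $j>i$. Since $4(k-1)<\theta$, it follows that
$$4\theta^{2-2k}\sum_{j\ne i}g_{ij}<\beta_i^2,\qquad i\in[1,k].\tag{14}$$
Both (13) and (14) survive small changes of the $\beta_i$, so we may make these distinct. Set $\alpha_i=s_i\beta_i$.

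*Positivity.* Given $y$, let $\eta_i$ be its value at one fixed agent of $\mathcal V_i$. For $u\in\mathcal V_i$ and $v\in\mathcal V_j$, write $y_u-y_v=\eta_i-\eta_j+e$. Then $e^2\le2R(F_i(y)+F_j(y))$ and
$$\tfrac12(\eta_i-\eta_j)^2-e^2\le(y_u-y_v)^2\le2(\eta_i-\eta_j)^2+2e^2.$$
Edges between the clusters of a tree pair are unfrustrated, and for them we use the lower bound. Every other inter-cluster term of (4) is at least minus its modulus, and for these we use the upper bound. Thus (4) is at least
$$\sum_i\Big(\beta_i^2-4R\sum_{j\ne i}g_{ij}\Big)F_i(y)+\Big(\frac12-2\varepsilon\Big)P(\eta).$$
All coefficients are positive, by (13), (14) and $R\le\theta^{2-2k}$. The expression vanishes only if $y$ is constant on each cluster and $\eta$ is constant. Hence $M_z(A)\succeq0$, with kernel $\mathbb Rz$.

The last statement follows from $R\le N/a_+$ and $b\le ma_-$. ∎

## VI. *k*-partite consensus: Complexity of the solvability conditions

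**Theorem 4.** *For fixed $k$, Assumption 4 can be tested in time $O(N+m)$. When $k$ is part of the input, testing it is NP-complete. In that case it is also NP-hard to decide whether some constant diagonal $D$ yields $k$-partite consensus for a given $A$, already when all edges have weight $-1$.*

*Proof.* The validity of a ranking depends only on the signs and on the order, with ties, of the numbers $r_i+r_j$. For fixed $k$ there are boundedly many possibilities. Each is tested by computing, for every strength, the components of the subgraph formed by the strictly stronger edges. For general $k$, the signs and one cycle per frustrated edge form a certificate, since the existence of suitable ranks is then a linear programming problem.

For hardness we reduce from 3-SAT [15]. We may assume that every variable occurs in a clause, and that no clause contains both a variable and its negation.

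For each variable $X$, create clusters $\mathcal V_X=\{v_X,v'_X\}$ and $\mathcal V_{\bar X}=\{v_{\bar X}\}$, with edges $v_Xv_{\bar X}$ and $v'_Xv_{\bar X}$. One further cluster $\mathcal V_0$ contains a hub and one agent per clause. Join the hub to $v_\ell$ for every literal $\ell$, and join each clause agent to $v_\ell$ for every literal $\ell$ of its clause. Give all edges the weight $-1$. Assumption 1 holds.

Suppose that the formula has a satisfying assignment. Give $\mathcal V_0$ the sign and rank $(-1,0)$, the clusters of true literals $(1,2)$, and those of false literals $(-1,1)$. The frustrated edges join $\mathcal V_0$ to false literals and have strength $1$. The other edges have strength at least $2$, and they form a connected spanning subgraph because every clause contains a true literal. Thus Assumption 4 holds. By Theorem 1, Assumption 4 in turn implies that a suitable $D$ exists.

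Finally, suppose that $M=D-A$ satisfies (2), and take a nonzero $z\in\ker M$. All $d_v$ are positive by Lemma A2. The row of $v'_X$ reads $d_{v'_X}\alpha_X+\alpha_{\bar X}=0$. Hence $\alpha_X$ and $\alpha_{\bar X}$ both vanish or have opposite signs.

If $\alpha_0=0$, then some $\mathcal V_X\cup\mathcal V_{\bar X}$ is a component of the support of $z$. By Lemma A2, the restriction of $z$ to it lies in $\ker M$. This contradicts the row of a clause in which $X$ occurs, since that row has exactly one nonzero term.

We may therefore assume $\alpha_0<0$. The row of a clause $c$ gives $\sum_{\ell\in c}\alpha_\ell=-d_c\alpha_0>0$. So every clause contains a literal with positive value, and no two complementary literals both have positive values. Making these literals true satisfies the formula.

On these instances, satisfiability, Assumption 4 and the existence of $D$ are thus equivalent. ∎

## VII. *k*-partite consensus for a class of nonlinear models

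The same self-weights work for the nonlinear model considered in [5]. Let each $h_i:\mathbb R\to\mathbb R$ be locally Lipschitz and strictly increasing, with $h_i(0)=0$. Set $[h(x)]_v=h_i(x_v)$ for $v\in\mathcal V_i$.

**Theorem 5.** *Let Assumption 4 hold, and let $z$ be given by (10). For every signal $A(\cdot)$ with values in $\mathbb A_\kappa$, each solution of*
$$\dot x=-M_z(A(t))\,h(x)$$
*converges to a vector of $\mathcal S$. The limit is nonzero whenever $z^\top x(0)\ne0$.*

*Proof.* The quantity $z^\top x$ is conserved. Let $J$ be the open interval of those $c$ for which $c\alpha_i\in h_i(\mathbb R)$ for all $i$. On $J$, consider
$$c\longmapsto\sum_i|\mathcal V_i|\,\alpha_i\,h_i^{-1}(c\alpha_i).$$
Each term is continuous, strictly increasing and zero at $c=0$. At each end of $J$, at least one term diverges. The function is therefore a bijection onto $\mathbb R$. Hence the hyperplane $\{x:z^\top x=z^\top x(0)\}$ contains exactly one point $x^*$ with $h(x^*)\in\mathbb Rz$, and $x^*\in\mathcal S$.

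We use the Lyapunov function of [1], [5],
$$V(x)=\sum_i\sum_{v\in\mathcal V_i}\int_{x_v^*}^{x_v}\big(h_i(\zeta)-h_i(x_v^*)\big)\,d\zeta .$$
It is positive definite about $x^*$ and radially unbounded. By (8),
$$\dot V=-h(x)^\top M_z(A(t))h(x)\le-\lambda\operatorname{dist}\big(h(x),\mathbb Rz\big)^2.$$
On the invariant hyperplane, the right side is continuous, independent of $t$, and negative except at $x^*$. Lyapunov's theorem gives $x(t)\to x^*$. ∎

## VIII. Conclusions

On connected undirected clustered graphs, $k$-partite consensus does not require homogeneous weights. The ranking condition identifies exactly the graphs on which bounded self-weights can compensate for all weight variations between arbitrary positive bounds, and on those graphs a local linear rule suffices. For constant weights, connected clusters with sufficiently strong cooperation are also enough.

We have not characterized, for $k\ge4$, the graphs on which the problem is solvable for every constant weight matrix when the final opinions may depend on that matrix. The best dependence on $k$ in Theorem 3 and the case of directed graphs also remain open.

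## Appendix

**Lemma A1.** *Let $\kappa>1$ and $z\ne0$. Suppose that $[Az]_v=0$ for every extreme $A\in\mathbb A_\kappa$ and every $v$ with $z_v=0$. Then $z$ has no zero entry.*

*Proof.* Otherwise, by connectedness, some edge $uv$ has $z_v=0$ and $z_u\ne0$. Two extreme matrices that differ only on this edge give values of $[Az]_v$ that differ by $\pm(\kappa-1)z_u\ne0$, a contradiction. ∎

**Lemma A2.** *Let $A$ be admissible, let $D$ be diagonal, and suppose that $M=D-A\succeq0$. Then every $d_v$ is positive. Moreover, let $Mz=0$, and let $U$ be a component of the subgraph induced by the support of $z$. Then the restriction of $z$ to $U$, extended by zero, belongs to $\ker M$.*

*Proof.* Every agent $v$ has a neighbour $u$, and semidefiniteness gives $d_v\ge0$ and $d_ud_v\ge a_{uv}^2>0$.

Let $x$ be the restriction. The supports of $x$ and $z-x$ are disjoint and nonadjacent, so $x^\top Mx=x^\top Mz=0$. Since $M\succeq0$, this implies $Mx=0$. ∎
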